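# Density Power Downweighting Cannot Be Uniformly Improved: A Complete Class Theorem for Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several families of Bregman divergences have been designed to balance efficiency and robustness better than the density power divergence (DPD). We show that in linear regression with unknown error scale, no Bregman divergence does so at all parameter values. Every one of them is matched or beaten by a single DPD in both worst-case efficiency and worst-case breakdown point. Moreover, a DPD which is undominated within its own family is matched by no other Bregman divergence. This gives the exact efficiency–breakdown frontier of the whole class. The same results hold for multivariate location and scatter when the generator has finite slope at zero, and the best possible breakdown point at the $d$-variate normal model is then asymptotic to $2/(ed)$. We prove parallel results for the influence function in general parametric models and for the maximum bias curve in regression.

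## 1 Introduction

A robust estimator has to discount observations that the model finds implausible, and this usually costs efficiency. Minimum Bregman divergence estimation makes the exchange explicit. The score of an observation $x$ is multiplied by a weight $w(f_\theta(x))$, and each positive weight function defines a divergence. The powers $w(t)=t^\alpha$ give the density power divergences (DPDs) of Basu et al. [1].

It is natural to suspect that some other weight does better. Roy, Chakraborty, Bhadra and Basu [14] set out to surpass the DPD in efficiency and robustness at once, using weights that vanish faster at zero. Their main proposal is the logarithmic $\phi$-DPD (L$\phi$DPD), with
$$w(t)=\gamma^{-1}t^{1+\beta}\log(1+\gamma/t).$$
The B-exponential [11], exponentially weighted [12] and exponential-polynomial [16] divergences have a similar purpose.

Such comparisons are made at one value of the scale, and a weight which is not a power behaves differently at other values. For example, under $N(\mu,1)$ the L$\phi$DPD with $(\beta,\gamma)=(0.3,0.01)$ has efficiency 89%, against 83.8% for the DPD with $\alpha=0.5$. Under $N(\mu,\sigma^2)$ the constant $\gamma$ acts as $\gamma\sigma$, and Table 1 of [14] shows that the order is reversed at $\sigma=6$. As the scale is normally unknown, one should ask whether any Bregman divergence improves on the DPD at every scale.

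We answer this question without assuming equivariance, monotonicity of the weight, or regular variation.

* In a one-parameter model, the influence function of a DPD estimator is a limit of mixtures of the influence functions of the given Bregman estimator in different units. The exponent of this DPD depends only on the weight (Theorem 1). Theorem 2 is a companion admissibility result.
* In regression and location-scatter models, we find the exact breakdown point of minimum Bregman divergence functionals under arbitrary contamination (Theorem 3).
* For worst-case efficiency and breakdown point, the DPDs form a complete class, and the undominated DPDs are uniquely optimal (Theorem 4). This is our main result.
* In regression with known scale, one DPD bounds the entire worst-case maximum bias curve from below (Theorem 5).

Kanamori and Fujisawa [6] characterized the DPD as the affine invariant member of the class studied here. That leaves open whether anything is gained by giving up invariance, which is our question. The closest optimality result is that of Roy, Basu, Ghosh and Basu [13]. They obtain a variance–breakdown frontier for generalized alpha-beta divergences by optimizing an outer transformation of the integrals, while the downweighting remains a power. We optimize over the downweighting function itself. Hössjer [4] solved an efficiency–breakdown problem for S-estimators.

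Our averaging over units follows the idea of the Hunt–Stein theorem (see [7]), and our uniqueness proofs are related to the method of Blyth [2]. The special role of exponentials among positive solutions of convolution equations goes back to Choquet and Deny [3]. All proofs are in Section 6.

## 2 The Bregman Divergence

By a *generator* we mean a function $B\in C^2(0,\infty)$ whose weight $w(t)=tB''(t)$ is positive everywhere and bounded on $(0,1]$. Its divergence is
$$D_B(g,f)=\int\{B(g)-B(f)-(g-f)B'(f)\}.$$
Put $\Psi(t)=\int_0^t w$. The minimum divergence functional at a distribution $G$ is the global maximizer of
$$S(\theta;G)=E_G\,B'(f_\theta)-\int\Psi(f_\theta).\tag{1}$$
Adding a constant to $B'$ does not change the functional, so we take $B'(0+)=0$ whenever this limit is finite. We write DPD$_\alpha$ for the case $w(t)=t^\alpha$, $\alpha\ge0$.

Two of the conditions in [14] will be mentioned below. Condition (P2) says that $w$ is increasing, and it implies $B'(\infty)=\infty$. Condition (P3) says that $w(t)=o(t^c)$ at zero for all $c<1$, and it implies that $B'(0+)$ is finite.

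### 2.1 The Indices of a Generator

Let $W(\ell)=w(e^\ell)$, and define two numbers in $[0,\infty]$:
$$a_0=\sup\Big\{c\in\mathbb R:\int_{-\infty}^0W(\ell)e^{-c\ell}d\ell<\infty\Big\},\qquad a_\infty=\inf\Big\{c>0:\int_0^\infty W(\ell)e^{-c\ell}d\ell<\infty\Big\}.$$
We call a finite number $\alpha$ an *index* of $B$ if $\alpha\in\{a_0,a_\infty\}$ or $a_\infty\le\alpha\le a_0$. An index exists unless $a_0=a_\infty=\infty$. The only index of DPD$_\alpha$ is $\alpha$. The indices of the L$\phi$DPD fill the interval $[\beta,1+\beta]$.

**Lemma 1.** *Let $\alpha$ be an index of $B$ and let $c_0<\min(\alpha,a_0)$. There are functions $\varphi_n\ge0$ such that $W_n(z)=\int W(\ell-z)\varphi_n(\ell)\,d\ell$ satisfies*
$$W_n(z)\le e^{-c_0z},\qquad W_n(z)\to e^{-\alpha z}\qquad\text{for all }z\ge0.$$

Thus a power weight can be recovered by mixing rescaled copies of $w$, even if $w$ oscillates and no sequence of its rescalings approaches a power.

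For a measure or density $\kappa$ on $[0,\infty)$, we write $(W*\kappa)(\ell)=\int W(\ell-z)\kappa(dz)$ and $\hat\kappa(c)=\int e^{-cz}\kappa(dz)$.

## 3 The Influence Function under a General Model

Let $f$ be the true density in a model with parameter $\theta\in\mathbb R^p$, and let $u$ be its score. On $\{f>0\}$ put $Z(x)=\log\{\sup f/f(x)\}$. We assume the following.

(A1) The density $f$ is bounded, $Eu=0$, and $Euu^T$ is positive definite.

(A2) $E|u|^2e^{\delta Z}<\infty$ for some $\delta>0$.

A change of measurement units multiplies all model densities by a constant. We label the units by the resulting value $\ell$ of $\log\sup f$, and express all estimates in the original parametrization. The influence function and asymptotic covariance at the model are then (see [14, Section 3])
$$\mathrm{IF}_\ell=J_\ell^{-1}\psi_\ell,\qquad V_\ell=E\,\mathrm{IF}_\ell\mathrm{IF}_\ell^T,$$
where
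$$\psi_\ell=uW(\ell-Z)-E[uW(\ell-Z)],\qquad J_\ell=E[uu^TW(\ell-Z)].\tag{2}$$
In a model with a scale parameter, varying $\ell$ amounts to varying the true scale. Replacing $W(\ell-Z)$ by $e^{-\alpha Z}$ gives the quantities $\psi^{(\alpha)},J^{(\alpha)},\mathrm{IF}^{(\alpha)},V^{(\alpha)}$ of DPD$_\alpha$.

### 3.1 Worst-Case Comparison

For $p=1$, a *criterion* is a functional $R$ of the influence function with two properties. It is lower semicontinuous under pointwise convergence, and its value at a mixture is at most its supremum over the components. Examples are the variance $V$, the gross error sensitivity $\mathrm{GES}=\sup_x|\mathrm{IF}(x)|$, the local shift sensitivity, and the local maximum mean square error $V+r^2\mathrm{GES}^2$.

**Theorem 1.** *Assume (A1)–(A2), and let $\alpha$ be an index of $B$.*

*(a) There are matrix functions $A_n$ with $\int A_n(\ell)d\ell=I$ such that $\int A_n(\ell)\mathrm{IF}_\ell\,d\ell\to\mathrm{IF}^{(\alpha)}$ pointwise and in $L^2(f)$. For $p=1$ the $A_n$ are probability densities.*

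*(b) If $p=1$, then $R(\mathrm{IF}^{(\alpha)})\le\sup_\ell R(\mathrm{IF}_\ell)$ for every criterion $R$.*

*(c) For any $p$, if $V_\ell\preceq V$ for all $\ell$, then $\operatorname{tr}(J^{(\alpha)}V^{(\alpha)})\le\operatorname{tr}(J^{(\alpha)}V)$. In particular, $V\preceq V^{(\alpha)}$ forces $V=V^{(\alpha)}$.*

The same $\alpha$ serves for all models and all criteria.

### 3.2 Admissibility

Theorem 1 still allows a generator to tie with a DPD in the worst case and beat it elsewhere. The next theorem excludes this wherever the DPD family has a real trade-off.

**Theorem 2.** *Assume (A1)–(A2) with $p=1$, and let $\alpha>0$ satisfy the following conditions.*

*(i) No other $c\ge0$ has both $V^{(c)}\le V^{(\alpha)}$ and $\mathrm{GES}^{(c)}\le\mathrm{GES}^{(\alpha)}$.*

*(ii) $\mathrm{GES}^{(\alpha)}$ is attained at a point $x^*$, and at $c=\alpha$ we have $\frac{d}{dc}V^{(c)}>0>\frac{d}{dc}|\mathrm{IF}^{(c)}(x^*)|$.*

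*If a generator with $a_\infty<\infty$ has $V_\ell\le V^{(\alpha)}$ and $\mathrm{GES}_\ell\le\mathrm{GES}^{(\alpha)}$ for all $\ell$, then $\mathrm{IF}_\ell=\mathrm{IF}^{(\alpha)}$ almost surely for all $\ell$.*

For the normal mean,
$$\mathrm{IF}^{(c)}(x)=(1+c)^{3/2}xe^{-cx^2/2},\qquad V^{(c)}=\frac{(1+c)^3}{(1+2c)^{3/2}},\qquad \mathrm{GES}^{(c)}=\frac{(1+c)^{3/2}}{\sqrt{ec}}.$$
Both conditions hold for $0<\alpha<1/2$, with $x^*=\alpha^{-1/2}$. The conclusion then says that $w$ is a multiple of $t^\alpha$.

## 4 The Breakdown Point under Regression and Location-Scatter Models

Consider the model
$$Y=\Gamma X+\Sigma^{1/2}\xi,\qquad Y\in\mathbb R^d,\quad X\in\mathcal X\subseteq\mathbb R^q,$$
where $\xi$ has density $f_0$ and is independent of $X$. The parameter $\theta=(\Gamma,\Sigma)$ ranges over the set $\Theta$ of all $d\times q$ matrices $\Gamma$ and all positive definite $\Sigma$. In (1), $f_\theta$ is now the conditional density of $Y$. Linear regression is the case $d=1$, and the location-scatter model is the case $\mathcal X=\{1\}$. We assume the following.

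(R1) The density $f_0$ is positive, continuously differentiable and a strictly decreasing function of $|\xi|$. Its Fisher information for location and scatter is finite.

(R2) $E|X|^2<\infty$, $\Pr(v^TX=0)=0$ for all $v\ne0$, and $E\log f_0(\xi+\Gamma X)>-\infty$ for all $\Gamma$.

Write $\ell_\theta=\log\sup f_\theta$ and $Z(\xi)=\log\{f_0(0)/f_0(\xi)\}$. Let $P$ be the law of $Z$ under the density proportional to $|\nabla\log f_0|^2f_0$. Its support is $[0,\infty)$.

The score for $\Gamma$ is odd in $\xi$ and the score for $\Sigma$ is even. By (2) and spherical symmetry, the asymptotic covariance of $\hat\Gamma$ is therefore the information bound divided by
$$\mathrm{eff}(B,\theta)=\frac{\{(W*P)(\ell_\theta)\}^2}{(W^2*P)(\ell_\theta)}.\tag{3}$$
For DPD$_\alpha$ this efficiency is $\mathrm{eff}_\alpha=\hat P(\alpha)^2/\hat P(2\alpha)$. It is strictly decreasing in $\alpha$, because $\log\hat P$ is strictly convex.

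Let $F_{\theta_0}$ be the true law of $(X,Y)$. We say that there is no breakdown at level $\epsilon$ if, for every distribution $K$ on $\mathcal X\times\mathbb R^d$, maximizers of $S(\,\cdot\,;(1-\epsilon)F_{\theta_0}+\epsilon K)$ exist and lie in a compact subset of $\Theta$ not depending on $K$. The breakdown point $\epsilon^*(B,\theta_0)$ is the supremum of such $\epsilon$.

### 4.1 The Exact Breakdown Point

For $z>0$ put $t=f_0(0)e^{-z}$ and $k(z)=t\,\mathrm{Leb}\{f_0>t\}$. Then $k$ is a probability density with $0\le k\le1$ and $k(0+)=k(\infty)=0$. By Fubini's theorem,
$$\int\Psi(f_\theta)\,dy=m(\ell_\theta),\qquad\text{where } m=W*k.$$
When $B'(0+)=0$, put $s(\ell)=B'(e^\ell)=\int_0^\infty W(\ell-z)dz$. Finally, let
$$b(\alpha)=\alpha\hat k(\alpha)=\frac{\alpha}{1+\alpha}\,\frac{\int f_0^{1+\alpha}}{f_0(0)^\alpha},\qquad b(0)=b(\infty)=0.$$

**Theorem 3.** *Assume (R1)–(R2).*

*(a) Let $B'(0+)=0$, and define*
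$$h(\epsilon)=\sup_\ell\{\epsilon s(\ell)-m(\ell)\},\qquad H(\epsilon)=\sup_\theta\{(1-\epsilon)E_{\theta_0}B'(f_\theta)-m(\ell_\theta)\}.$$
*Then $\epsilon^*(B,\theta_0)=\sup\{\epsilon\in[0,1]:h(\epsilon)<H(\epsilon)\}\le1/2$. For DPD$_\alpha$ with $\alpha>0$ this equals $\epsilon^*_\alpha=\min\{b(\alpha),1-b(\alpha)\}$.*

*(b) If $B'(0+)=0$ and $B'(\infty)=\infty$, then $\epsilon^*(B,\theta_0)\le b(a_\infty)$ at every $\theta_0$.*

*(c) If $B'(0+)=-\infty$ and $\mathcal X$ is unbounded, then $\epsilon^*(B,\theta_0)=0$ at every $\theta_0$.*

For the univariate normal model under distant point contamination, the value $\alpha(1+\alpha)^{-3/2}$ appears in [1]. Comparing the best fit to the outliers with the best fit to the clean data is the device of Huber [5]. Collapse of the scale estimate for related divergences is studied in [8].

### 4.2 The Complete Class Theorem

Let $\mathrm{eff}(B)=\inf_\theta\mathrm{eff}(B,\theta)$ and $\epsilon^*(B)=\inf_\theta\epsilon^*(B,\theta)$. These are the efficiency and breakdown point that $B$ guarantees when $\theta$ is unknown.

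**Theorem 4.** *Assume (R1)–(R2). Let $B$ be any generator if $\mathcal X$ is unbounded, and any generator with $B'(0+)>-\infty$ otherwise.*

*(a) If $\epsilon^*(B)>0$, then $0<a_\infty<\infty$, and there is $\alpha\in(0,a_\infty]$ with*
$$\mathrm{eff}_\alpha\ge\mathrm{eff}(B)\qquad\text{and}\qquad\epsilon^*_\alpha\ge\epsilon^*(B).$$
*One may take $\alpha=a_\infty$ whenever $b(a_\infty)\le1/2$.*

*(b) Let $\alpha>0$ be such that $\epsilon^*_c<\epsilon^*_\alpha$ for all $0<c<\alpha$. If $\mathrm{eff}(B,\theta)\ge\mathrm{eff}_\alpha$ and $\epsilon^*(B,\theta)\ge\epsilon^*_\alpha$ for all $\theta$, then $w(t)$ is a constant multiple of $t^\alpha$.*

If $\epsilon^*(B)=0$, then DPD$_0$ is at least as good as $B$ on both counts. The hypothesis on $\alpha$ in (b) says exactly that DPD$_\alpha$ is not dominated by another DPD.

For normal errors, both $P$ and $k$ are the gamma law with shape $1+d/2$. With $\tau=\alpha/(1+\alpha)$ we get
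$$\mathrm{eff}_\alpha=(1-\tau^2)^{1+d/2},\qquad b(\alpha)=\tau(1-\tau)^{d/2}<1/2.$$
The second expression increases up to $\tau=2/(d+2)$ and decreases afterwards. Theorems 3 and 4 thus give the following.

**Corollary 1.** *Let the errors be normal and let $0<e_0<1$. Among the generators of Theorem 4 with $\mathrm{eff}(B)\ge e_0$, the largest value of $\epsilon^*(B)$ is*
$$\tau(1-\tau)^{d/2},\qquad \tau=\min\Big\{\sqrt{1-e_0^{2/(d+2)}},\ \frac2{d+2}\Big\}.$$
*It is attained by the DPD with $\alpha=\tau/(1-\tau)$. When the first term gives the minimum, no other Bregman divergence in this class attains it. Without any efficiency requirement,*
$$\epsilon^*(B)\le\frac2{d+2}\Big(\frac d{d+2}\Big)^{d/2}\sim\frac2{ed}.\tag{4}$$
*For generators satisfying (P2) and (P3), the bound (4) holds at each individual parameter value.*

In normal linear regression the frontier takes the following values.

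| Guaranteed efficiency | 99% | 95% | 90% | 80% | none |
|---|---|---|---|---|---|
| Best breakdown point | 0.078 | 0.166 | 0.224 | 0.295 | 0.385 |

**Remark.** The bound (4) is $0.25$, $0.067$ and $0.0073$ for $d=2,10,100$. It is always below Maronna's bound $1/(d+1)$ for classical M-estimators [9]. The dimension-free lower bound $\alpha/(1+\alpha)$ of [15] is proved under restrictions on the contaminating sequence, and (4) shows that no choice of generator in this class can give a dimension-free bound without such restrictions. The value $1/2$ in [14] concerns a known scale and restricted contamination.

### 4.3 Consequences for the L$\phi$DPD

For the proposal of [14], no worst case is needed.

**Corollary 2.** *Let the errors be normal and let $\beta,\gamma\in(0,1]$. At every parameter value, the L$\phi$DPD$_{\beta,\gamma}$ is strictly less efficient than DPD$_\beta$, and its breakdown point is no larger.*

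Take the example of the introduction, with the scale now estimated. The L$\phi$DPD$_{0.3,0.01}$ has breakdown point at most $b(0.3)\approx0.202$. Since $1.3$ is an index, its guaranteed efficiency is at most $\mathrm{eff}_{1.3}\approx56.1\%$, by (8) below. DPD$_{0.5}$ has breakdown point $0.272$ and efficiency $83.8\%$ at every parameter value.

The exponentially weighted divergence [12] has $w(t)=1-e^{-t/\beta}$, so $a_\infty=0$. By Theorem 3(b), its global minimizer has breakdown point zero when the scale is estimated.

### 4.4 The Maximum Bias Curve

Let $d=1$ and $\mathcal X=\mathbb R^q$, and suppose that $\Sigma=\sigma^2$ is known, so that (1) is maximized over $\Gamma$ alone. Let $\mathrm{MB}(B,\sigma,\epsilon)$ be the supremum of $|\Gamma-\Gamma_0|/\sigma$ over all contaminations $K$ and all maximizers $\Gamma$. We set it to infinity if a maximizer can fail to exist. For DPD$_\alpha$ it does not depend on $\sigma$, and we write $\mathrm{MB}_\alpha(\epsilon)$.

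**Theorem 5.** *Assume (R1)–(R2). For every index $\alpha$ of $B$ and all $0<\epsilon'<\epsilon<1$,*
$$\mathrm{MB}_\alpha(\epsilon')\le\sup_\sigma\mathrm{MB}(B,\sigma,\epsilon).$$

### 4.5 Necessity of the Condition at Zero

When there are no leverage points, Theorem 4 assumes that $B'(0+)$ is finite. This assumption cannot be dropped.

**Proposition 1.** *In the normal location-scatter model, for every $d$ and every $e_0<1$, there is a generator with $B'(0+)=-\infty$, $\mathrm{eff}(B)\ge e_0$ and $\epsilon^*(B)\ge1/2$.*

Here we subtract $B'(f_{\theta_0})$ inside the expectation in (1), so that the objective is finite for every $K$. The weight in our example vanishes at zero more slowly than any power, and it also vanishes at infinity. It has index $0$, so by Theorem 1 its standardized gross error sensitivity is unbounded over $\Theta$.

## 5 Summary

We have compared the DPD with all Bregman divergences, asking that any gain hold at every scale. In regression, and in location-scatter models with $B'(0+)$ finite, the DPD family traces the whole frontier of efficiency and breakdown point, and its undominated members are uniquely optimal. The breakdown point is limited by the growth of the weight at large densities, so stronger downweighting at small densities cannot lift this limit.

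**Remark.** The results concern a fixed generator. They do not exclude gains over a restricted range of scales, nor gains from procedures that standardize the data or select the generator from the data. The breakdown and bias results concern global minimizers. We have not proved Theorem 5 for a jointly estimated scale.

## 6 Proof of Theorems

### Proof of Lemma 1

For a step function $\lambda\ge c_0$, let $\varphi(\ell)$ be proportional to $\exp(-\int_0^\ell\lambda)$. Normalize it so that $\pi(d\ell)=W(\ell)\varphi(\ell)d\ell$ is a probability measure. Then for $z\ge0$,
$$\int W(\ell-z)\varphi(\ell)d\ell=\int\exp\Big(-\int_\ell^{\ell+z}\lambda\Big)\pi(d\ell)\le e^{-c_0z}.$$
It suffices to choose $\lambda$, for each small $\eta>0$, so that with $\pi$-probability at least $1-\eta$ we have $|\lambda-\alpha|\le\eta$ on $(\ell,\ell+1/\eta)$. In each case below, $W\varphi$ is integrable by the definitions of $a_0$ and $a_\infty$.

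*Case $a_\infty\le\alpha\le a_0$.* Take $\lambda=\alpha-\eta$ on $(-\infty,0)$ and $\lambda=\alpha+\eta$ on $(0,\infty)$.

*Case $\alpha=a_\infty>a_0$.* Let $\lambda$ equal $c_0$, $\alpha-\eta$, $\alpha+\eta$ on $(-\infty,0)$, $(0,T)$, $(T,\infty)$ respectively. Before normalization, the mass of $(-\infty,0)$ is fixed, while that of $(0,T)$ tends to infinity with $T$. Take $T$ large.

*Case $\alpha=a_0<a_\infty$.* Let $\lambda$ equal $\alpha-\eta$, $\alpha+\eta$, $+\infty$ on $(-\infty,-T)$, $(-T,0)$, $(0,\infty)$ respectively, so that $\varphi=0$ on $(0,\infty)$. Before normalization, the mass of $(-1/\eta,0)$ is fixed for large $T$, while that of $(-T,0)$ tends to infinity. Again take $T$ large. ∎

### Two Auxiliary Lemmas

Call a function $U$ on $\mathbb R$ *moderate* if $\int|U|e^{-\eta|\ell|}d\ell<\infty$ for all $\eta>0$. If $a_\infty<\infty$ and $\alpha$ is the only index of $B$, then $a_0=a_\infty=\alpha$, so $W(\ell)e^{-\alpha\ell}$ is moderate.

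Call a finite signed measure on $[0,\infty)$, or its density, a *kernel* if its total variation has a finite exponential moment. Convolution with a kernel preserves moderate functions, and by Fubini's theorem such convolutions may be taken in any order.

If a kernel $\kappa$ has total mass zero, put $\bar\kappa(z)=\kappa((z,\infty))$. This function vanishes for $z<0$ and is a kernel with $\int\bar\kappa=\int z\,\kappa(dz)$. Since $\bar\kappa=-\kappa*1_{[0,\infty)}$, kernels of mass zero satisfy
$$(U*\bar\kappa)'=-U*\kappa,\qquad\kappa_1*\bar\kappa_2=\kappa_2*\bar\kappa_1\tag{5}$$
almost everywhere, and $U*\bar\kappa$ is locally absolutely continuous.

**Lemma 2.** *If $D\ge0$ is moderate and $r$ is a kernel, then as $\eta\downarrow0$,*
$$\int(D*r)e^{-\eta|\ell|}d\ell=\Big(\int r+o(1)\Big)\int De^{-\eta|\ell|}d\ell.$$

*Proof.* Apply Fubini's theorem and the bound $|e^{-\eta|\ell+z|}-e^{-\eta|\ell|}|\le(e^{\eta z}-1)e^{-\eta|\ell|}$. ∎

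**Lemma 3.** *Let $B'(0+)=0$ and $\epsilon>0$. Let $g:(0,\infty)\to[0,1]$ satisfy $g(\infty)=0$, and suppose that $W*g\ge\epsilon s$ for all large $\ell$. Then $a_\infty>0$. If the inequality holds for all $\ell$, then also $a_0>0$. If $g(0+)=0$, then $a_\infty<\infty$.*

*Proof.* Choose $z_1$ with $g\le\epsilon/2$ on $(z_1,\infty)$. Wherever the assumed inequality holds,
$$\epsilon s(\ell)\le s(\ell)-s(\ell-z_1)+\tfrac\epsilon2s(\ell),$$
so $s(\ell-z_1)\le(1-\epsilon/2)s(\ell)$. Hence $s$ grows at least exponentially at $+\infty$, which gives $a_\infty>0$. If the inequality holds everywhere, $s$ also decays exponentially at $-\infty$, which gives $a_0>0$.

If $g\le\epsilon/2$ on $(0,z_0)$, then $\epsilon s(\ell)\le\frac\epsilon2s(\ell)+s(\ell-z_0)$ for large $\ell$. So $s$ grows at most exponentially, and $a_\infty<\infty$. ∎

### Proof of Theorem 1

Apply Lemma 1 with $c_0=-\delta/2$. Integrating (2) against $\varphi_n$ replaces $W(\ell-Z)$ by $W_n(Z)$. By (A2) and dominated convergence,
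$$\tilde J_n:=\int\varphi_nJ_\ell\,d\ell\to J^{(\alpha)},\qquad\int\varphi_n\psi_\ell\,d\ell\to\psi^{(\alpha)},$$
the second limit holding pointwise and in $L^2(f)$. Taking $A_n(\ell)=\varphi_n(\ell)\tilde J_n^{-1}J_\ell$ proves (a). Part (b) follows from the definition of a criterion.

For (c), since $J_\ell$ is positive definite,
$$E[\psi_\ell^T\mathrm{IF}^{(\alpha)}]=E[\mathrm{IF}_\ell^TJ_\ell\mathrm{IF}^{(\alpha)}]\le\tfrac12\operatorname{tr}\{J_\ell(V+V^{(\alpha)})\}.$$
Integrate against $\varphi_n$ and let $n\to\infty$. The left side tends to $\operatorname{tr}(J^{(\alpha)}V^{(\alpha)})$ and the right side to $\frac12\operatorname{tr}\{J^{(\alpha)}(V+V^{(\alpha)})\}$. ∎

### Proof of Theorem 2

By Theorem 1(b) and (i), $\alpha$ is the only index of $B$. Hence $U=We^{-\alpha\ell}$ is moderate. Let $\varsigma$ be the sign of $\mathrm{IF}^{(\alpha)}(x^*)$, and put
$$D_1(\ell)=e^{-\alpha\ell}\{V^{(\alpha)}J_\ell-E[\psi_\ell\mathrm{IF}^{(\alpha)}]\},\qquad D_2(\ell)=e^{-\alpha\ell}\{\mathrm{GES}^{(\alpha)}J_\ell-\varsigma\psi_\ell(x^*)\}.$$
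Both functions are continuous. They are nonnegative by hypothesis and the Cauchy–Schwarz inequality.

Since $e^{-\alpha\ell}W(\ell-Z)=U(\ell-Z)e^{-\alpha Z}$, formula (2) shows that $D_i=U*\kappa_i$ for kernels $\kappa_i$ not depending on $B$. Substituting $W(\ell)=e^{c\ell}$ in this identity gives
$$\hat\kappa_1(c-\alpha)=J^{(c)}\{V^{(\alpha)}-E[\mathrm{IF}^{(c)}\mathrm{IF}^{(\alpha)}]\},\qquad\hat\kappa_2(c-\alpha)=J^{(c)}\{\mathrm{GES}^{(\alpha)}-\varsigma\mathrm{IF}^{(c)}(x^*)\}.$$
Setting $c=\alpha$ shows that both kernels have mass zero. Differentiating at $c=\alpha$ and using (ii) gives
$$\int\bar\kappa_1=\tfrac12J^{(\alpha)}\frac{d}{dc}V^{(c)}>0,\qquad\int\bar\kappa_2=J^{(\alpha)}\frac d{dc}|\mathrm{IF}^{(c)}(x^*)|<0.$$

By (5), $D_1*\bar\kappa_2=D_2*\bar\kappa_1$. Integrate both sides against $e^{-\eta|\ell|}$ with $\eta$ small. By Lemma 2 the right side is nonnegative, while the left side is negative unless $D_1\equiv0$. So $D_1\equiv0$, that is, $E[\mathrm{IF}_\ell\mathrm{IF}^{(\alpha)}]=V^{(\alpha)}$. Therefore
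$$E(\mathrm{IF}_\ell-\mathrm{IF}^{(\alpha)})^2=V_\ell-V^{(\alpha)}\le0.\qquad∎$$

### Proof of Theorem 3

**(a)** Write $A(\theta)=E_{\theta_0}B'(f_\theta)$, so that $0<A(\theta)\le s(\ell_\theta)$. The function $h$ is nondecreasing and $H$ is nonincreasing. For $g>0$, the map $t\mapsto gB'(t)-\Psi(t)$ is largest at $t=g$, and so is at most $gB'(g)$. Taking $g=f_{\theta_0}$ and integrating gives
$$H(\epsilon)\le s(\ell_{\theta_0}).\tag{6}$$

*Lower bound.* Let $H(\epsilon')-h(\epsilon')=2\delta>0$, let $\epsilon<\epsilon'$, and let $G=(1-\epsilon)F_{\theta_0}+\epsilon K$. The function $S(\cdot\,;G)$ is continuous, and its supremum is at least $H(\epsilon')$. If $S(\theta;G)\ge h(\epsilon')+\delta$, then
$$h(\epsilon')+\delta\le A(\theta)+\epsilon s(\ell_\theta)-m(\ell_\theta)\le A(\theta)+h(\epsilon')-(\epsilon'-\epsilon)s(\ell_\theta).$$
Choose $t>0$ with $B'(t)\le\delta$. Then $A(\theta)\le\delta+s(\ell_\theta)F_{\theta_0}(f_\theta>t)$, and so
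$$F_{\theta_0}(f_\theta>t)\ge\epsilon'-\epsilon.\tag{7}$$
This condition does not involve $K$. It remains to show that it confines $\theta$ to a compact set, which also gives the existence of a maximizer.

The set $\{y:f_\theta(y|x)>t\}$ is an ellipsoid $\{|\Sigma^{-1/2}(y-\Gamma x)|<R\}$ of volume $k(z)/t$. Here $z=\ell_\theta-\log t$, and $R$ depends only on $z$. As $f_{\theta_0}$ is bounded, (7) keeps $z$ in a compact subset of $(0,\infty)$. Thus $R$ and $\det\Sigma$ are bounded.

The ellipsoid lies in a slab of width $2R\lambda_{\min}(\Sigma)^{1/2}$. Given $X$, thin slabs have uniformly small probability, so $\lambda_{\min}(\Sigma)$ is bounded away from zero. It follows that $\lambda_{\max}(\Sigma)$ is bounded.

Now (7) gives $\Pr(|Y-\Gamma X|\le C)\ge\epsilon'-\epsilon$ for a constant $C$. If $\|\Gamma_n\|\to\infty$ and $\Gamma_n/\|\Gamma_n\|$ converges, then $|Y-\Gamma_nX|\to\infty$ almost surely by (R2). Hence $\Gamma$ is bounded as well.

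*Upper bound.* Suppose that there is no breakdown at level $\epsilon'$, with compact set $\Theta_0$. Let $K$ be a point mass at $(x,y)$, with $x\ne0$ fixed. Choosing $\Gamma x=y$ and $\ell_\theta$ arbitrary shows that $\sup_\theta S\ge h(\epsilon')$. This supremum is attained on $\Theta_0$, where $B'(f_\theta(y|x))\to0$ uniformly as $|y|\to\infty$. Therefore
$$h(\epsilon')\le\max_{\theta\in\Theta_0}\{(1-\epsilon')A(\theta)-m(\ell_\theta)\}.$$
Since $A>0$, the right side is strictly less than $H(\epsilon)$ for every $\epsilon<\epsilon'$. So $h(\epsilon)<H(\epsilon)$ for all such $\epsilon$, and the formula follows.

For $\epsilon\ge1/2$ we have $H(\epsilon)\le h(1-\epsilon)\le h(\epsilon)$, which gives the bound $1/2$.

For DPD$_\alpha$ we have $m=b(\alpha)s$. Thus $h(\epsilon)=0$ for $\epsilon\le b(\alpha)$, and $h(\epsilon)=\infty$ otherwise. The ratio $A(\theta)/s(\ell_\theta)$ is less than one, and tends to one when $\Gamma=\Gamma_0$, $\Sigma=\sigma^2I$ and $\sigma\to\infty$. Hence $H(\epsilon)>0$ exactly when $1-\epsilon>b(\alpha)$. This gives $\epsilon^*_\alpha$.

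**(b)** Let $0<\epsilon<\epsilon^*(B,\theta_0)$. By (a) and (6), $m\ge\epsilon s-C$ on $\mathbb R$ for a constant $C$. Since $s(\infty)=\infty$, we have $m\ge\epsilon s/2$ for large $\ell$. Lemma 3 gives $\alpha:=a_\infty\in(0,\infty)$.

Put $\tilde W=W1_{(0,\infty)}$. As $k\le1$, there is a constant $C'>0$ with
$$(\tilde W*k)(\ell)\ge\epsilon\int_0^\ell W-C'\qquad(\ell>0).$$
Fix $\eta\in(0,\alpha)$. Let $\varphi(\ell)=\exp(-\int_0^\ell\lambda)$, with $\lambda=\alpha-\eta$ on $(0,T)$ and $\lambda=\alpha+\eta$ on $(T,\infty)$. Then $N_T=\int_0^\infty W\varphi$ is finite and tends to infinity with $T$.

Integrate the last display against $\varphi$ over $(0,\infty)$, using $e^{-(\alpha+\eta)z}\le\varphi(\ell+z)/\varphi(\ell)\le e^{-(\alpha-\eta)z}$. This gives
$$N_T\,\hat k(\alpha-\eta)\ge\frac{\epsilon N_T}{\alpha+\eta}-\frac{C'}{\alpha-\eta}.$$
Letting $T\to\infty$ and then $\eta\to0$ yields $b(\alpha)\ge\epsilon$.

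**(c)** Fix $\epsilon>0$ and a compact set $\Theta_0$. Take $x_n\in\mathcal X$ with $|x_n|\to\infty$ and $x_n/|x_n|\to v$. Choose $\Gamma_1$ with $|(\Gamma-\Gamma_1)v|\ge1$ on $\Theta_0$, and contaminate at the point $(x_n,\Gamma_1x_n)$. Then $S\to-\infty$ uniformly on $\Theta_0$.

At $(\Gamma_1,\Sigma_0)$ the value of $S$ does not depend on $n$. It is finite by (R2), because $B'(t)\ge-C\{1+\log^+(1/t)\}$. So $\Theta_0$ eventually contains no maximizer. ∎

### Proof of Theorem 4

**(a)** By Theorem 3(c) we may assume $B'(0+)=0$. For $\epsilon<\epsilon^*(B)$, Theorem 3(a) and (6) give $h(\epsilon)<s(\ell_{\theta_0})$ for every $\theta_0$. Letting $\ell_{\theta_0}\to-\infty$ gives $h(\epsilon)\le0$. Hence
$$W*k\ge\epsilon^*(B)\,s\quad\text{on }\mathbb R.$$
By Lemma 3, $a_0>0$ and $0<a_\infty<\infty$. In particular, every index is positive.

Let $c$ be any index, and apply Lemma 1 with $c_0>0$. Integrating the last display against $\varphi_n$ gives $\int_0^\infty W_nk\ge\epsilon^*(B)\int_0^\infty W_n$. By (3) and Minkowski's integral inequality, we also have
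$$\mathrm{eff}(B)^{1/2}\|W_n\|_{L^2(P)}\le\|W_n\|_{L^1(P)}.$$
Dominated convergence now gives
$$b(c)\ge\epsilon^*(B),\qquad\mathrm{eff}_c\ge\mathrm{eff}(B)\qquad\text{for every index }c.\tag{8}$$
(The second inequality uses only $c>0$ and $a_0>0$.)

If $b(a_\infty)\le1/2$, take $\alpha=a_\infty$. Otherwise, by continuity, some $\alpha<a_\infty$ has $b(\alpha)=1/2$. This $\alpha$ has higher efficiency than $a_\infty$, and $\epsilon^*_\alpha=1/2\ge\epsilon^*(B)$.

**(b)** Since $b$ is continuous with $b(0+)=0$, the hypothesis on $\alpha$ implies $b(c)<b(\alpha)\le1/2$ for all $0<c<\alpha$. By (8), every index $c$ satisfies both $c\ge\alpha$ and $c\le\alpha$. Hence $U=We^{-\alpha\ell}$ is moderate. We must show that $U$ is constant.

*Step 1: the efficiency constraint.* Let $P_c(dz)=e^{-cz}P(dz)/\hat P(c)$. At each level $\ell$ where the efficiency (3) is at least $\mathrm{eff}_\alpha$, the Cauchy–Schwarz inequality gives
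$$\int W(\ell-z)e^{-\alpha z}P(dz)\le\{(W^2*P)(\ell)\,\hat P(2\alpha)\}^{1/2}\le\frac{\hat P(2\alpha)}{\hat P(\alpha)}(W*P)(\ell).\tag{9}$$
With $\nu=P_\alpha-P_{2\alpha}$, the inequality between the outer terms reads
$$D(\ell):=(U*\nu)(\ell)\ge0.\tag{10}$$
By hypothesis this holds for all $\ell$.

The ratio $dP_\alpha/dP_{2\alpha}$ is increasing, so $\bar\nu\ge0$. By (5), $D=-(U*\bar\nu)'$, and $U*\bar\nu\ge0$. Therefore $D$ is integrable on $(0,\infty)$. As $D$ is moderate, $\int_{-z}^\infty D\le C_\eta e^{\eta z}$ for all $z\ge0$ and $\eta>0$. It follows that $D*r$ is integrable on $(0,\infty)$ for every kernel $r$.

*Step 2: the breakdown constraint.* Define the kernel
$$\kappa(dz)=\alpha e^{-\alpha z}\{1-k(z)/b(\alpha)\}\,dz.$$
The inequality $W*k\ge b(\alpha)s$ from part (a) says that $U*\kappa\le0$. For $t<\alpha$,
$$\int e^{tz}\kappa(dz)=\frac\alpha{\alpha-t}\Big\{1-\frac{b(\alpha-t)}{b(\alpha)}\Big\}.$$
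This analytic function vanishes at $t=0$ and is positive on $(0,\alpha)$. So the first nonzero moment of $\kappa$ has some order $j\ge1$ and is positive.

Put $r_1=\bar\kappa$, and $r_{i+1}=\bar r_i$ for $i<j$. These are kernels with $\int r_i=\int z^i\kappa(dz)/i!$. Thus $\int r_i=0$ for $i<j$, and $\int r_j>0$.

*Step 3: combining the constraints.* By (5),
$$D*r_1=U*\nu*\bar\kappa=(U*\kappa)*\bar\nu\le0.$$
Suppose that $D*r_i\le0$ for some $i<j$. Then $(D*r_{i+1})'=-D*r_i\ge0$. A nondecreasing function which is integrable on $(0,\infty)$ is nowhere positive, so $D*r_{i+1}\le0$ by Step 1. By induction, $D*r_j\le0$.

Since $D\ge0$ and $\int r_j>0$, Lemma 2 forces $D=0$ almost everywhere. So for almost every $\ell$ there is equality in the Cauchy–Schwarz step of (9). As $W$ is continuous and $P$ has support $[0,\infty)$, the function $W(\ell-z)$ is proportional to $e^{-\alpha z}$ on $z\ge0$. Thus $U$ is constant on $(-\infty,\ell]$ for almost every $\ell$, and hence on $\mathbb R$. ∎

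### Proof of Corollary 2

Here $B'(0+)$ is finite, $B'(\infty)=\infty$ and $a_\infty=\beta$. Theorem 3(b) gives $\epsilon^*(B,\theta_0)\le b(\beta)=\epsilon^*_\beta$.

With $t=e^\ell$, the function $U(\ell)=W(\ell)e^{-\beta\ell}=(t/\gamma)\log(1+\gamma/t)$ is strictly increasing. Since $P_\beta$ is stochastically strictly larger than $P_{2\beta}$, we have $U*(P_\beta-P_{2\beta})<0$ everywhere. So (10), with $\alpha=\beta$, fails at every $\ell$. The efficiency is therefore below $\mathrm{eff}_\beta$ at every parameter value. ∎

### Proof of Theorem 5

We may assume that $M=\sup_\sigma\mathrm{MB}(B,\sigma,\epsilon)$ is finite. The proof of Theorem 3(c) then shows that $B'(0+)$ is finite. Take $\Gamma_0=0$, write $\Gamma=\sigma v^T$, and let $\ell$ be the level corresponding to $\sigma$.

Using $v$ in place of $0$ lowers $E_{\theta_0}B'(f_\theta)$ by $(W*g_v)(\ell)$, where
$$g_v(z)=\Pr\{Z(\xi)<z\}-\Pr\{Z(\xi-v^TX)<z\}.$$
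Since $f_0$ is symmetric and unimodal, $0\le g_v\le1$. Also $g_v(\infty)=0$. Put $\Delta_\ell(v)=(W*g_v)(\ell)/s(\ell)$ and $\vartheta=\epsilon/(1-\epsilon)$. As in Martin, Yohai and Zamar [10],
$$\sup\{|v|:\Delta_\ell(v)<\vartheta\}\le\mathrm{MB}(B,\sigma,\epsilon)\le\sup\{|v|:\Delta_\ell(v)\le\vartheta\}.\tag{11}$$

For the upper bound, note that any $v$ scoring at least as well as $0$ has $(1-\epsilon)W*g_v\le\epsilon s$. If these $v$ form a bounded set, a maximizer exists by continuity.

For the lower bound, let $\Delta_\ell(v)<\vartheta$, and contaminate at $(x,y)=(nv,n\sigma|v|^2)$. This point contributes $\epsilon s(\ell)$ to the objective at $v$. As $n\to\infty$, its contribution tends to zero uniformly on any ball about the origin of radius less than $|v|$. So such a ball eventually contains no maximizer.

Now let $|v|>M$. By (11), $W*g_v\ge\vartheta s$ on $\mathbb R$. Lemma 3 shows that $a_0$ and all indices are positive. Lemma 1 with $c_0>0$ then transfers the inequality to DPD$_\alpha$:
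$$\alpha\hat g_v(\alpha)\ge\vartheta>\epsilon'/(1-\epsilon').$$
The upper bound in (11), applied to DPD$_\alpha$ at level $\epsilon'$, gives $\mathrm{MB}_\alpha(\epsilon')\le M$. ∎

### Proof of Proposition 1

Define $\Lambda(t)=1$ for $t\le1$ and $\Lambda(t)=t\Lambda(\log t)$ for $t>1$. By induction, $\log\Lambda$ is 1-Lipschitz. Differentiation shows that $\int_t^{e^t}dv/\Lambda(v)=1$ for all $t\ge0$.

For $0<\eta<1/2$, set $W(\ell)=1/\Lambda(-\eta\ell)$ for $\ell\le0$ and $W(\ell)=e^{-\eta\ell}$ for $\ell\ge0$. Then $\log W$ is $\eta$-Lipschitz, so (3) gives
$$\mathrm{eff}(B)\ge\{(1-2\eta)/(1+\eta)^2\}^{1+d/2}.$$
This exceeds $e_0$ for small $\eta$.

Normalize $B'(\infty)=0$, and put $\rho(t)=-B'(e^{-t})$. This function is positive, increasing and unbounded, and $\rho(e^t)-\rho(t)$ is bounded for $t\ge0$. With $t_\theta=-\log f_\theta$, we have to minimize
$$L(\theta)=E_G[\rho(t_\theta)-\rho(t_{\theta_0})]+m(\ell_\theta),\qquad0\le m\le1.$$
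Let $N=\max(2,|\Gamma|,\|\Sigma\|,\|\Sigma^{-1}\|)$. Constants below depend only on $\theta_0$, $d$ and $\eta$.

The squared Mahalanobis distance $Q$ of $y$ under $\theta$ satisfies $Q\le2t_\theta^++d\log N$ and $|y|^2\le2N^2+2NQ$. Hence $t_{\theta_0}\le C\max(N,t_\theta)^3$, and
$$\rho(t_\theta)-\rho(t_{\theta_0})\ge-\rho(N)-C\quad\text{for all }y.\tag{12}$$
On compact sets of $\theta$ we also have $t_\theta\le C'(1+t_{\theta_0}^+)$, with $C'$ depending on the set. So the integrand of $L$ is bounded there, and $L$ is finite and continuous.

We claim that $\mathcal E=\{t_\theta<\frac16\log N\}$ has $F_{\theta_0}$-probability tending to zero as $N\to\infty$. This set is empty unless $\det\Sigma\le N^{1/3}$, and it is contained in $\{Q\le C\log N\}$. If $\lambda_{\min}(\Sigma)\le N^{-1/(6d)}$, then $\mathcal E$ lies in a slab of vanishing width. Otherwise $\lambda_{\max}(\Sigma)\le N^{1/2}$, so $|\Gamma|=N$, and $\mathcal E$ lies within distance $o(N)$ of $\Gamma$. The claim follows in both cases.

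Since $\rho(\frac16\log N)\ge\rho(N)-C$, the claim and (12) give, uniformly in $K$,
$$L(\theta)\ge(1-2\epsilon-o(1))\rho(N)-C\qquad(N\to\infty).$$
As $L(\theta_0)\le1$, there is no breakdown for $\epsilon<1/2$. ∎

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

[2] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

[3] Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 799–801.

[4] Hössjer, O. (1992). On the optimality of S-estimators. *Statist. Probab. Lett.* 14, 413–419.

[5] Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.* 12, 119–126.

[6] Kanamori, T. and Fujisawa, H. (2014). Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* 20, 2278–2304.

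[7] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 573–601.

[8] Kuchibhotla, A. K., Mukherjee, S. and Basu, A. (2019). Statistical inference based on bridge divergences. *Ann. Inst. Statist. Math.* 71, 627–656.

[9] Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter. *Ann. Statist.* 4, 51–67.

[10] Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* 17, 1608–1630.

[11] Mukherjee, T., Mandal, A. and Basu, A. (2019). The B-exponential divergence and its generalizations with applications to parametric estimation. *Stat. Methods Appl.* 28, 241–257.

[12] Purkayastha, S. and Basu, A. (2020). On minimum Bregman divergence inference. arXiv:2008.06987.

[13] Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

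[14] Roy, S., Chakraborty, K., Bhadra, S. and Basu, A. (2019). Density power downweighting and robust inference: some new strategies. arXiv:1910.12372.

[15] Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

[16] Singh, P., Mandal, A. and Basu, A. (2021). Robust inference using the exponential-polynomial divergence. *J. Stat. Theory Pract.* 15.
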